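# A cube-root law for the sensitivity of gradient dynamics with smooth anisotropic dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how solutions of the doubly nonlinear equation $\dot z+\partial\phi(\dot z)+\nabla f(z)\ni0$ in a Hilbert space depend on the initial point. The function $f$ is convex with $L$-Lipschitz gradient. The dry friction potential $\phi$ is positively homogeneous and uniformly curved, with a Lipschitz Hessian on the unit sphere. We prove that the flow at time $T$ amplifies errors by at most $\exp(C(LT)^{1/3})$, in place of Gronwall's $e^{LT}$. If $f$ is strongly convex with condition number $\kappa$, the bound $\exp(C\kappa^{1/3})$ holds at all times and for the limit point. The constant $C$ depends neither on the dimension nor on $f$. In dimension at least three, the exponent $1/3$ is optimal for every such friction that is $C^\infty$ off the origin and whose threshold set $\partial\phi(0)$ is not a ball. For balls, and in the plane, the amplification is polynomial. The same law governs the limit of the associated accelerated dynamic started at rest. For $N$ steps of the explicit algorithm with step $1/(4L)$, we prove the bound $\exp(CN^{1/3}\log^{2/3}N)$. The worst case of this algorithm is at least $\exp(cN^{1/3})$, even for isotropic friction in the plane.

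**Mathematics Subject Classifications:** 34G25, 37N40, 65K10, 90C25.

**Key words and phrases:** dry friction; doubly nonlinear evolution equation; sensitivity to initial data; convex interpolation; time scaling; averaging.

## 1 Introduction and preliminary results

Adly and Attouch [1] built an approach to fast optimization on the system

$$\text{(DRYGRAD)}\qquad \dot z(t)+\partial\phi(\dot z(t))+\nabla f(z(t))\ni0$$

in a real Hilbert space $\mathcal H$. Its equilibria are the points where $-\nabla f$ belongs to the threshold set $K=\partial\phi(0)$. They form a continuum even when $f$ is strongly convex. Errors are therefore not forgotten as they are in ordinary steepest descent: they can change the point that the method selects. We determine how large this effect can be.

The analysis in [1] concerns the isotropic potential $r\|\cdot\|$. We allow the friction to depend on the direction of sliding. For $0\le\mu\le L$ with $L>0$, let $\mathcal F_{\mu,L}$ be the class of differentiable $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. Our standing assumptions are

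$$(\mathcal A)\quad\begin{cases} f\in\mathcal F_{\mu,L};\\ \phi \text{ is continuous, positively 1-homogeneous, and } \phi\ge r\|\cdot\| \text{ for some } r>0;\\ \chi:=\phi-m\|\cdot\| \text{ is convex for some } m>0, \text{ and is } C^2 \text{ on } \mathcal H\setminus\{0\};\\ \text{on the unit sphere, } \nabla^2\chi \text{ is bounded by } \Gamma \text{ and is } \Gamma\text{-Lipschitz.}\end{cases}$$

The basic example is elliptic friction, $\phi(v)=\langle Dv,v\rangle^{1/2}$ with $D$ bounded, symmetric and coercive. We call $\phi$ *anisotropic* if $K$ is not a ball, that is, if $\phi$ is not the sum of a multiple of the norm and a linear form.

The system is equivalent to $\dot z=X(z)$, where $X(z)=\operatorname{prox}_\phi(-\nabla f(z))$ is $L$-Lipschitz. We denote its flow by $S_t$. Since $\frac d{dt}f(z)\le-r\|\dot z\|$, trajectories have finite length when $\mu>0$, as in [1, Theorem 2.1]. The limit map $S_\infty$ is then well defined. For a horizon $T\in(0,+\infty]$, assumed finite if $\mu=0$, set

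$$\Lambda=L\min\{T,1/\mu\}.$$

Our main result describes $\sup_{f\in\mathcal F_{\mu,L}}\operatorname{Lip}(S_T)$ for a fixed friction and large $\Lambda$.

| Friction satisfying $(\mathcal A)$ | Worst-case Lipschitz constant of $S_T$ |
|---|---|
| any | at most $\exp(C\Lambda^{1/3})$ |
| anisotropic, $C^\infty$ off the origin, $\dim\mathcal H\ge3$ | at least $\exp(c\Lambda^{1/3})$ |
| $K$ a ball, or $\dim\mathcal H\le2$ | at most $\sqrt{1+4\Lambda}$ |

In the second case the effect is macroscopic. With $\kappa=L/\mu$, a relative initial error $e^{-c\kappa^{1/3}}$ can displace the limit by a fixed fraction of the distance travelled. Thus on the order of $\kappa^{1/3}$ digits of the initial point are sufficient, and in the worst case necessary, to predict the limit to a fixed small relative accuracy.

The exponent comes from a balance. Convexity allows the direction of sliding to oscillate $n$ times only with amplitude about $n^{-1/2}$. Such oscillations can raise the logarithm of a perturbation by about $\sqrt n$, provided the perturbation rotates in step with them. That rotation costs about $n^2/\Lambda$. The maximum of $\sqrt n-n^2/\Lambda$ is of order $\Lambda^{1/3}$.

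### 1.1 Some historical facts

#### 1.1.1 Dry friction

Finite-time stabilization of inertial systems with a general dry friction potential was studied by Adly, Attouch and Cabot [2]; see [3] for recent developments. The accelerated system of Section 4 was derived in [1] by the time scaling and averaging method of Attouch, Boţ and Nguyen [5]. We also borrow from [1] the idea of following the gradient as a dual variable. Temporal discretization was left there for later study.

#### 1.1.2 Doubly nonlinear equations

Without friction, the flow of a convex function is nonexpansive [7]. For two nonlinear potentials, Colli and Visintin [8] developed an existence theory, with uniqueness under hypotheses that include linearity of one of the operators. In the rate-independent setting, Mielke and Theil [11] used uniform convexity and regularity of the Hessian of the energy to compare solutions. Ohta and Sturm [13] answered a question in [4] by showing that convexity does not imply contraction in non-Euclidean normed spaces.

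To our knowledge, the best earlier bound for anisotropic (DRYGRAD) that is uniform over $\mathcal F_{\mu,L}$ is of Gronwall type. It is exponential in $LT$ and gives no Lipschitz bound on $S_\infty$.

#### 1.1.3 Sensitivity of first-order methods

Nonexpansiveness underlies the stability theory of gradient descent [9]. The closest work to ours is by Vansover-Hager, Schliserman, Schlisselberg and Koren [15]. They show that mirror descent can amplify initial errors exponentially when both the objective and the regularizer are chosen adversarially under bounds on second derivatives.

The dual form of (DRYGRAD) is a mirror flow with regularizer $f^*$ and a fixed objective, half the squared distance to $-K$. Its discretization is a dual space preconditioned gradient method in the sense of [10]. We show that in this situation the growth is subexponential, and we find its exponent. Our lower bounds follow the interpolation approach of Taylor, Hendrickx and Glineur [14] and use the extension theorem of [6].

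### 1.2 Contents

Section 2 proves the upper bound and Section 3 proves its optimality. Section 4 treats the accelerated system and Section 5 the explicit algorithm. Two auxiliary lemmas are in the appendix.

## 2 Steepest descent with two potentials: the upper bound

### 2.1 Dual variables

For $p\notin K$, set

$$v=\operatorname{prox}_\phi(p),\quad d=\|v\|=\operatorname{dist}(p,K),\quad \nu=v/d,\quad q=m+d,$$

$$P=I-\nu\otimes\nu,\qquad M=I+q^{-1}\nabla^2\chi(\nu).$$

The relation $p=v+\nabla\phi(v)$ becomes

$$p=q\nu+\nabla\chi(\nu).\tag{2.1}$$

Convexity and homogeneity of $\chi$ give $M\ge I$ and $M\nu=\nu$. By the inverse function theorem, $\operatorname{prox}_\phi$ is $C^1$ outside $K$, with differential

$$A=\big(I+d^{-1}\nabla^2\phi(\nu)\big)^{-1}=\nu\otimes\nu+\frac dqM^{-1}P.\tag{2.2}$$

For two vectors $p,\bar p$ of the form (2.1), Euler's identity gives

$$\langle\bar p-p,\nu\rangle=\bar q-q-\frac{\bar q}2\|\nu-\bar\nu\|^2-\big[\chi(\nu)-\langle\nabla\chi(\bar\nu),\nu\rangle\big].\tag{2.3}$$

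The bracket is the first-order Taylor remainder of $\chi$ at $\bar\nu$. It is nonnegative and is $O(\|\nu-\bar\nu\|^2)$.

For the rest of this subsection, let $\mathcal H$ be finite dimensional and $f$ smooth. Consider a trajectory that does not start at an equilibrium. Put $p=-\nabla f(z)$, $H=\nabla^2f(z)$ and $\beta=\langle H\nu,\nu\rangle\in[\mu,L]$. From $\dot v=-AHv$ we get

$$\dot d=-\beta d,\qquad \dot\nu=-\frac dqM^{-1}PH\nu.\tag{2.4}$$

In particular, $d$ is nonincreasing and stays positive at all finite times. We may therefore use the arclength $\sigma$ as a parameter, and we denote $d/d\sigma$ by a prime. Then $z'=\nu$ and $q'=-\beta$.

The next lemma says that the trajectory must lose speed in order to turn. It does not involve $L$.

**Lemma 2.1.** *For arclength values $a<b$,*

$$\frac1{b-a}\int_a^b\|\nu(\sigma)-\nu(a)\|^2d\sigma\le2\,\frac{q(a)-q(b)}{q(a)}.$$

*Proof.* By convexity,

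$$0\le f(z(b))-f(z(a))+\langle p(a),z(b)-z(a)\rangle=\int_a^b\langle p(a)-p(\sigma),\nu(\sigma)\rangle\,d\sigma.$$

By (2.3), the integrand is at most $q(a)-q(b)-\frac12q(a)\|\nu(\sigma)-\nu(a)\|^2$. ∎

### 2.2 The cube-root estimate

**Theorem 2.2.** *Assume $(\mathcal A)$ and let $0\le t\le T$.*

*(i) There is an absolute constant $C_0$ such that, if $\Lambda\ge1$,*

$$\operatorname{Lip}(S_t)\le\sqrt{1+4\Lambda}\,\exp\Big(C_0\Big(\frac\Gamma m+\frac{\Gamma^2}{m^2}\Big)\Lambda^{1/3}\Big).$$

*Consequently $\operatorname{Lip}(S_t)\le\exp(C\Lambda^{1/3})$ for every $\Lambda>0$, where $C$ depends only on $\Gamma/m$.*

*(ii) If $K$ is a ball or $\dim\mathcal H\le2$, then $\operatorname{Lip}(S_t)\le\sqrt{1+4\Lambda}$.*

*Proof.* If $\Lambda<1$, then $\Lambda=LT$, and Gronwall's lemma gives the second assertion of (i). The case $T=+\infty$ follows from finite horizons by passing to the limit. By Lemma A.1, it remains to estimate solutions of the linearized equation $\dot w=-AHw$ in the smooth setting above. We repeatedly use

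$$\|Hx\|^2\le L\langle Hx,x\rangle.\tag{2.5}$$

*Step 1: reduction to the transversal component.* Write $w=\alpha\nu+y$ with $y\perp\nu$. By (2.2) and (2.4),

$$\dot\alpha=-\beta\alpha+\langle\dot\nu-H\nu,y\rangle,\qquad y'=-\frac1qM^{-1}PHy-\langle y,\nu'\rangle\nu.\tag{2.6}$$

The equation for $y$ does not involve $\alpha$. Since $\|\dot\nu\|\le\|H\nu\|\le\sqrt{L\beta}$,

$$\frac d{dt}\alpha^2\le-2\beta\alpha^2+4\sqrt{L\beta}\,|\alpha|\,\|y\|\le-\mu\alpha^2+4L\|y\|^2.$$

Hence

$$\|w(t)\|^2\le\alpha(0)^2+(1+4\Lambda)\sup_{[0,T]}\|y\|^2.\tag{2.7}$$

Under either hypothesis of (ii), $M$ acts as a scalar on $\nu^\perp$. Then (2.6) gives $\langle y,y'\rangle\le0$, and (ii) follows.

From now on let $\Lambda\ge1$. We may assume $y(0)\ne0$, so that $y$ never vanishes.

*Step 2: freezing the metric.* Stop the trajectory at any time not exceeding $T$. For $j\ge0$, put $Q=2^jm$ and $\epsilon=\Gamma/Q$. Consider the arclength interval on which $Q\le q<2Q$. Its length $\ell$ is at most $2QT$ because $d\le2Q$, and at most $Q/\mu$ because $q'\le-\mu$. Thus $L\ell/Q\le2\Lambda$.

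For $a<b$ in the closure of this interval,

$$\|M(b)-M(a)\|\le\epsilon\Big(\|\nu(b)-\nu(a)\|+\frac{q(a)-q(b)}Q\Big).$$

Lemma 2.1 therefore gives

$$\int_a^b\|M-M(a)\|^2d\sigma\le6\epsilon^2(b-a)\frac{q(a)-q(b)}Q.\tag{2.8}$$

Divide the interval into $n=\lceil\Lambda^{2/3}\rceil$ equal pieces $[\sigma_i,\sigma_{i+1}]$. Set $M_i=M(\sigma_i)$ and $\delta_i=(q(\sigma_i)-q(\sigma_{i+1}))/Q$, so that $\sum\delta_i\le1$. By (2.8),

$$E:=\frac LQ\sum_i\int_{\sigma_i}^{\sigma_{i+1}}\|M-M_i\|^2d\sigma\le\frac{6\epsilon^2L\ell}{Qn}\le12\epsilon^2\Lambda^{1/3}.\tag{2.9}$$

For $i\le n-2$, average the inequality

$$\|M_{i+1}-M_i\|^2\le2\|M-M_i\|^2+2\|M-M_{i+1}\|^2$$

over $[\sigma_{i+1},\sigma_{i+2}]$. By (2.8), the result is at most $36\epsilon^2(\delta_i+\delta_{i+1})$. The Cauchy–Schwarz inequality then gives

$$\sum_{i=0}^{n-2}\|M_{i+1}-M_i\|\le6\epsilon\sqrt{2n}\le12\epsilon\Lambda^{1/3}.\tag{2.10}$$

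*Step 3: growth of $y$.* On the $i$-th piece, use the norm $\|y\|_i^2=\langle M_iy,y\rangle\ge\|y\|^2$ and put $\varrho=\|M-M_i\|$. By (2.6),

$$\langle My,y'\rangle=-\frac1q\langle Hy,y\rangle,\qquad \|y'\|\le\frac1q\big(\|Hy\|+\|y\|\sqrt{L\beta}\big).$$

Using (2.5) and completing the square, we obtain

$$\frac12\big(\|y\|_i^2\big)'\le\frac1q\Big(-\frac{\|Hy\|^2}L+\varrho\|y\|\|Hy\|+\varrho\sqrt{L\beta}\,\|y\|^2\Big)\le\frac{\|y\|_i^2}Q\Big(\frac{L\varrho^2}4+\varrho\sqrt{L\beta}\Big).$$

Since $\int\beta\,d\sigma\le Q$, the total increase of $\log\|y\|_i$ inside the pieces is at most $E/4+\sqrt E$.

Passing from $M_i$ to $M_{i+1}$ adds at most $\frac12\|M_{i+1}-M_i\|$. Passing from the Hilbert norm to $\|\cdot\|_0$ adds at most $\epsilon/2$, and returning to the Hilbert norm adds nothing. By (2.9) and (2.10), $\log\|y\|$ increases over the whole interval by at most an absolute multiple of $(\epsilon+\epsilon^2)\Lambda^{1/3}$.

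Since $\epsilon=2^{-j}\Gamma/m$, these bounds are summable in $j$. Together with (2.7), this proves (i). ∎

The same estimate controls errors in the gradient.

**Corollary 2.3.** *Assume $(\mathcal A)$. Let $T<+\infty$ and $g\in L^1(0,T;\mathcal H)$. If $\tilde z$ is an absolutely continuous solution of (DRYGRAD) with $\nabla f(\tilde z)$ replaced by $\nabla f(\tilde z)+g(t)$, then*

$$\|\tilde z(T)-S_Tz_0\|\le e^{C\Lambda^{1/3}}\Big(\|\tilde z(0)-z_0\|+\int_0^T\|g\|\,dt\Big).$$

*Proof.* We have $\|\dot{\tilde z}-X(\tilde z)\|\le\|g\|$. By the semigroup property and Theorem 2.2, the absolutely continuous curve $t\mapsto S_{T-t}\tilde z(t)$ has speed at most $e^{C\Lambda^{1/3}}\|g(t)\|$ almost everywhere. Integrate, and apply Theorem 2.2 to the initial error. ∎

## 3 Optimality of the exponent for anisotropic friction

**Theorem 3.1.** *Let $\dim\mathcal H\ge3$. Let $\phi$ satisfy $(\mathcal A)$, be anisotropic, and be $C^\infty$ off the origin. There are $c,C,\kappa_0>0$, depending only on $\phi$, with the following property. If $\mu>0$ and $\kappa=L/\mu\ge\kappa_0$, then some $f\in\mathcal F_{\mu,L}$ has two trajectories $z,\tilde z$ of length at most $C/\mu$ such that*

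$$\|z(0)-\tilde z(0)\|\le\frac1\mu e^{-c\kappa^{1/3}},\qquad \|z(t)-\tilde z(t)\|\ge\frac c\mu\quad\text{for all }t\in[1/\mu,+\infty].$$

Replacing $\mu$ by $\max\{\mu,1/T\}$ gives the second line of the table in the introduction.

### 3.1 A loop of sliding directions

We first find a loop along which a rotating perturbation grows. The relevant quantity is the trace-free part of a cubic form, familiar from affine differential geometry [12].

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, there exist a three-dimensional subspace $V$, a unit vector $\nu_0\in V$, a number $q_0>m$, and a smooth $2\pi$-periodic curve $\gamma$ in $\Pi=V\cap\nu_0^\perp$ with nonvanishing derivative $\gamma_\theta$, such that the following holds. Define*

$$J(\theta,q)=\tfrac12\nabla^3\chi(\nu_0)[\gamma_\theta(\theta),e,e],$$

*where $e\in\Pi$ is a unit vector orthogonal to $\gamma_\theta(\theta)$ for the scalar product $Q_q=q\langle\cdot,\cdot\rangle+\nabla^2\chi(\nu_0)$. Then the mean $\bar J(q)$ of $J(\cdot,q)$ satisfies $\bar J(q_0)>0$.*

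*Proof.* Suppose that $\phi$ were a multiple of the norm plus a linear form on every three-dimensional subspace. Considering its even and odd parts, we would get the same decomposition on $\mathcal H$. So we may choose $V$ on which $\phi$ is anisotropic.

On the unit sphere of $V$, let $\mathsf S$ and $\mathsf C$ be the restrictions of $\nabla^2\chi$ and $\nabla^3\chi$ to the tangent planes. Since $\nabla^2\chi(\nu)\nu=0$, the symmetric tensor $\mathsf C$ is the covariant derivative of $\mathsf S$.

The open set where $\mathsf S$ is not a multiple of the metric is nonempty. Otherwise $\mathsf S=k\langle\cdot,\cdot\rangle$ for a function $k$, and the symmetry of $\mathsf C=dk\otimes\langle\cdot,\cdot\rangle$ forces $k$ to be constant. Then $\chi-k\|\cdot\|$ is linear on $V$, a contradiction.

The tensor $\mathsf C$ cannot vanish identically on this open set. If it did, the eigenlines of $\mathsf S$ would be parallel there, which is impossible on a surface of nonzero curvature. Choose $\nu_0$ in this set with $\mathsf C\ne0$.

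The positive definite quadratic forms $Q_q$ on $\Pi$ are irreducible and pairwise non-proportional. At most one of them divides the nonzero cubic $\mathsf C[x,x,x]$. Choose $q_0>m$ for which $Q_{q_0}$ does not, and identify $(\Pi,Q_{q_0})$ with $\mathbb C$. Then

$$\mathsf C[x,x,x]=|x|^2l(x)+\operatorname{Re}(ax^3),$$

with $l$ a real linear form and $a\ne0$. Polarization gives

$$\mathsf C[e^{i\theta},ie^{i\theta},ie^{i\theta}]=\tfrac13l(e^{i\theta})-\operatorname{Re}(ae^{3i\theta}).$$

Take

$$\gamma_\theta(\theta)=\Big(1-\frac{\operatorname{Re}(ae^{3i\theta})}{2|a|}\Big)e^{i\theta}.$$

This function never vanishes and has mean zero, so its primitive is periodic. It gives $\bar J(q_0)=|a|/8$. ∎

### 3.2 Proof of Theorem 3.1

We prescribe two curves, together with values and gradients along them, and then interpolate these data by a convex function.

Put $\ell=q_0-m$, $\mathcal I=[0,\ell+m/2]$ and $q_1(\sigma)=q_0-\sigma$. Choose $\ell_0\in(0,\ell/2)$ and $j_0>0$ such that $\bar J(q_1(\sigma))\ge j_0$ on $[0,2\ell_0]$. Fix a smooth function $g$ on $\mathcal I$ with $g=0$ on $[0,\ell_0]$, $0\le g'\le1$ and $g(2\ell_0)>0$.

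We shall choose small constants $\delta,\lambda,\eta\in(0,1)$, in this order, with $\lambda\le\delta$. The free parameter is $\varepsilon\in(0,\lambda]$. Implicit constants never depend on $\varepsilon$. They do not depend on $\eta$ before Step 5, nor on $\delta$ and $\lambda$ in Step 1.

*Step 1: the first curve.* Define

$$\rho=\varepsilon+\lambda g,\qquad \theta(\sigma)=\int_0^\sigma\frac\delta{\rho^2},\qquad \nu=\mathbf n(\rho\gamma(\theta)),\quad\text{where }\ \mathbf n(x)=\frac{\nu_0+x}{\|\nu_0+x\|},$$

and

$$z_1=\int_0^\sigma\nu,\qquad p_1=q_1\nu+\nabla\chi(\nu),\qquad F_1=-\int_0^\sigma\langle p_1,\nu\rangle.$$

For $a<b$ we have $\theta(b)-\theta(a)\le\delta(b-a)/\rho(a)^2$. Since $\gamma$ is bounded and $\frac12$-Hölder,

$$\|\nu(b)-\nu(a)\|\le C\sqrt{\delta(b-a)}+C\lambda(b-a)\le C\sqrt{\delta(b-a)}.$$

By (2.3), we can fix $\delta$ so small that

$$\big|\langle p_1(a)-p_1(\sigma),\nu(\sigma)\rangle-(\sigma-a)\big|\le\tfrac14|\sigma-a|\qquad(a,\sigma\in\mathcal I).\tag{3.1}$$

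*Step 2: the displacement.* We have $\nu'=(\delta/\rho)\mathbf t$, where

$$\mathbf t=D\mathbf n(\rho\gamma)\big[\gamma_\theta+\rho\rho'\gamma/\delta\big].$$

This is a smooth function of $(\theta,\rho,\rho')$ and equals $\gamma_\theta$ when $\rho=0$. Put $c_0=\delta j_0/2$. Fix $\lambda\le\min\{\delta,c_0/4,1/2\}$ so small that $\rho\le1$ and $\mathbf t$ stays away from zero.

Let $B=q_1(I-\nu\otimes\nu)+\nabla^2\chi(\nu)$. Choose $e(\sigma)\in V\cap\nu^\perp$ continuously so that

$$\langle B\mathbf t,e\rangle=0,\qquad\langle Be,e\rangle=1.$$

Then $e$ is a smooth function of $(\theta,\rho,\rho',q_1)$, periodic in $\theta$. Set $y=Re$, where $R>0$ solves

$$\frac{R'}R=-\frac{c_0}\rho+\frac12\langle B'e,e\rangle$$

and is normalized by

$$\max_{\mathcal I}R/\rho^4=\eta.\tag{3.2}$$

Since $p_1'=-\nu+B\nu'$ and $\langle Be',e\rangle=-\frac12\langle B'e,e\rangle$, we have

$$\langle p_1',y\rangle=0,\qquad\langle By',y\rangle=-2G,\quad\text{where }\ G=\frac{c_0R^2}{2\rho}.\tag{3.3}$$

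We now estimate $R$. Because $e\perp\nu$,

$$\tfrac12\langle B'e,e\rangle=\tfrac12\nabla^3\chi(\nu)[\nu',e,e]-\tfrac12\|e\|^2=\frac\delta\rho J(\theta,q_1)+O(1).$$

Write $J=\bar J+\partial_\theta\Psi$ with $\Psi(\theta,q)$ smooth and periodic in $\theta$. Along the curve, $(\delta/\rho)\partial_\theta\Psi=(\rho\Psi)'+O(1)$. Therefore

$$\log\frac{R(b)}{R(a)}=\int_a^b\frac{\delta\bar J(q_1)-c_0}\rho\,d\sigma+O(1).\tag{3.4}$$

On $[0,2\ell_0]$ the integrand is at least $c_0/\rho\ge4\rho'/\rho$. Hence $R/\rho^4$ is bounded there by a constant times its value at $2\ell_0$. Beyond $2\ell_0$, the function $\rho$ is bounded below independently of $\varepsilon$, so $R$ varies by a bounded factor. Finally, $\rho=\varepsilon$ on $[0,\ell_0]$. It follows from (3.2) and (3.4) that

$$R(0)\le Ce^{-c_0\ell_0/\varepsilon},\qquad R(\sigma)\ge c\eta\quad(\sigma\ge2\ell_0).\tag{3.5}$$

*Step 3: the second curve.* Each differentiation of the functions above costs at most a factor $C\rho^{-2}$. More precisely,

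$$p_1'=O(\rho^{-1}),\quad p_1''=O(\rho^{-3}),\quad y^{(k)}=O(\rho^{-2k}R),\quad G^{(k)}=O(\rho^{-1-2k}R^2)\quad(k\le3).$$

In particular $y'=O(\eta\rho^2)$, and we take $\eta$ small enough that $\|y'\|\le\frac12$. Define

$$z_2=z_1+y,\qquad F_2=F_1-\langle p_1,y\rangle+G,$$

$$q_2=\frac{\langle p_1,z_2'\rangle-\chi(z_2')-G'}{\|z_2'\|},\qquad p_2=q_2\frac{z_2'}{\|z_2'\|}+\nabla\chi(z_2').$$

By (3.3) and Euler's identity,

$$F_2'=-\langle p_1,z_2'\rangle+G'=-\langle p_2,z_2'\rangle.$$

Let $\Phi=q_1\|\cdot\|+\chi$, so that $\nabla\Phi(\nu)=p_1$ and $\nabla^2\Phi(\nu)=B$. Put $\pi=p_2-p_1$. Taylor's formula gives

$$(q_1-q_2)\|z_2'\|=G'+\int_0^1(1-s)\nabla^2\Phi(\nu+sy')[y',y']\,ds,$$

$$\pi=\int_0^1\nabla^2\Phi(\nu+sy')y'\,ds+(q_2-q_1)\frac{z_2'}{\|z_2'\|}.$$

Differentiating these formulas and using (3.2), we get, for $k\le2$,

$$(q_2-q_1)^{(k)}=O(\rho^{-4-2k}R^2),\quad \pi^{(k)}=O(\rho^{-2-2k}R),\quad \pi=By'+O(\rho^{-4}R^2).\tag{3.6}$$

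*Step 4: the interpolation inequalities.* For $i,j\in\{1,2\}$ and $a,b\in\mathcal I$, set

$$D_{ji}(b,a)=F_j(b)-F_i(a)+\langle p_i(a),z_j(b)-z_i(a)\rangle.$$

Both $p_i$ are bounded, with $p_i'=O(\rho^{-1})$ and $p_i''=O(\rho^{-3})$. For all $a,b$, this implies

$$p_i(a)-p_i(b)=O\Big(\frac{|a-b|}{\rho(b)}\Big),\qquad p_i(a)-p_i(b)=(a-b)p_i'(b)+O\Big(\frac{|a-b|^2}{\rho(b)^3}\Big).\tag{3.7}$$

Indeed, if $|a-b|\le\rho(b)$, then $\rho$ is comparable to $\rho(b)$ between $a$ and $b$, and Taylor's formula applies. Otherwise, the bounds on $p_i$ and $p_i'(b)$ suffice.

For two points of the same curve,

$$D_{ii}(b,a)=\int_a^b\langle p_i(a)-p_i(\sigma),z_i'(\sigma)\rangle\,d\sigma.$$

The integrands for $i=2$ and $i=1$ differ by

$$\langle\pi(a)-\pi(\sigma),z_2'(\sigma)\rangle+\langle p_1(a)-p_1(\sigma),y'(\sigma)\rangle=O(\eta|\sigma-a|),$$

where we used $\pi'=O(\eta)$ and (3.7). For small $\eta$, (3.1) now gives $D_{ii}(b,a)\ge\frac14(b-a)^2$.

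At equal parameters, $D_{21}(b,b)=G(b)$. By (3.2), (3.3) and (3.6),

$$D_{12}(b,b)=-\langle\pi(b),y(b)\rangle-G(b)=G(b)+O(\eta R(b)^2).$$

For $i\ne j$ and arbitrary parameters, use the identity

$$D_{ji}(b,a)=D_{ii}(b,a)+D_{ji}(b,b)+\langle p_i(a)-p_i(b),z_j(b)-z_i(b)\rangle.$$

Here $z_j(b)-z_i(b)=\pm y(b)$. By (3.3) and (3.6), $\langle p_i',y\rangle=O(\eta R)$. Thus (3.7) bounds the last term by $C\eta\big(R(b)|a-b|+|a-b|^2\big)$, which is absorbed when $\eta$ is small. Altogether,

$$D_{ji}(b,a)\ge c\Big(|b-a|^2+\mathbf 1_{i\ne j}\frac{R(b)^2}{\rho(b)}\Big).\tag{3.8}$$

On the other hand, since $\varepsilon\le\rho\le1$,

$$\|z_j(b)-z_i(a)\|^2\le C\big(|b-a|^2+\mathbf 1_{i\ne j}R(b)^2\big)\le CD_{ji}(b,a),$$

$$\|p_j(b)-p_i(a)\|^2\le C\Big(\frac{|b-a|^2}{\varepsilon^2}+\mathbf 1_{i\ne j}\frac{R(b)^2}{\rho(b)^4}\Big)\le\frac C{\varepsilon^3}D_{ji}(b,a).$$

Lemma A.2 provides $f\in\mathcal F_{\mu_1,C_1\varepsilon^{-3}}$ with $\nabla f(z_i(\sigma))=-p_i(\sigma)$. The constants $\mu_1,C_1>0$ do not depend on $\varepsilon$.

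*Step 5: the trajectories.* As long as $q_i\ge m$, we have $\operatorname{prox}_\phi(p_i)=(q_i-m)z_i'/\|z_i'\|$. Hence $S_tz_i(0)=z_i(\sigma_i(t))$, where

$$\dot\sigma_i=\frac{q_i(\sigma_i)-m}{\|z_i'(\sigma_i)\|},\qquad\sigma_i(0)=0.$$

By (3.6), $q_i(\sigma)-m=\ell-\sigma+O(\eta)$. Fix $\eta$ sufficiently small. Then each $\sigma_i$ increases to a limit in $\mathcal I$, and both exceed $2\ell_0$ after a time $T_0$ independent of $\varepsilon$.

For $a,b\ge2\ell_0$, (3.5) and (3.8) give

$$c\le D_{21}(b,a)+D_{12}(a,b)=\langle p_1(a)-p_2(b),z_2(b)-z_1(a)\rangle\le C\|z_2(b)-z_1(a)\|.$$

The two trajectories have bounded length and start at distance at most $Ce^{-c_0\ell_0/\varepsilon}$. For $t\ge T_0$ they remain a fixed distance apart.

It remains to rescale. The function $f(k\,\cdot)/k$ belongs to $\mathcal F_{k\mu_1,kC_1\varepsilon^{-3}}$, and its flow is $z\mapsto S_{kt}(kz)/k$. Take $k=\mu\max\{T_0,1/\mu_1\}$ and define $\varepsilon$ by $kC_1\varepsilon^{-3}=L$. Then $1/\varepsilon$ is a fixed multiple of $\kappa^{1/3}$, and $\varepsilon\le\lambda$ for large $\kappa$. This proves the theorem. ∎

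## 4 Sensitivity of the inertial system (DRYSTAR)

For $\alpha>1$ and $s\ge s_0>0$, time scaling and averaging lead to the system [1, (4.22)]:

$$\text{(DRYSTAR)}\qquad\ddot x(s)+\frac\alpha s\dot x(s)=\operatorname{prox}_\phi\Big(-\nabla f\Big(x(s)+\frac s{\alpha-1}\dot x(s)\Big)\Big).$$

We impose $x(s_0)=x_0$ and $\dot x(s_0)=0$, and put $\tau(s)=(s^2-s_0^2)/(2(\alpha-1))$.

**Theorem 4.1.** *Assume $(\mathcal A)$.*

*(i) The map $x_0\mapsto x(s)$ satisfies the bounds of Theorem 2.2 with $T=\tau(s)$.*

*(ii) If $\mu>0$, then $x(s)\to S_\infty x_0$. Hence, under the hypotheses of Theorem 3.1 and for large $\kappa$, the worst-case Lipschitz constant of $x_0\mapsto\lim x(s)$ over $\mathcal F_{\mu,L}$ lies between $e^{c\kappa^{1/3}}$ and $e^{C\kappa^{1/3}}$.*

*Proof.* The function $Y=x+\frac s{\alpha-1}\dot x$ satisfies $\dot Y=\dot\tau X(Y)$, so $Y(s)=S_{\tau(s)}x_0$. As in [1, 5], solving for $x$ gives

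$$x(s)=\Big(\frac{s_0}s\Big)^{\alpha-1}x_0+\frac{\alpha-1}{s^{\alpha-1}}\int_{s_0}^su^{\alpha-2}S_{\tau(u)}x_0\,du.$$

This is an average against a probability measure independent of $x_0$, which proves (i). The mass of every bounded interval tends to zero as $s\to+\infty$, which proves the convergence in (ii). Theorems 2.2 and 3.1 give the two bounds. ∎

## 5 Temporal discretization

The explicit discretization of (DRYGRAD) is

$$z_{k+1}=\mathcal T(z_k):=z_k+h\operatorname{prox}_\phi(-\nabla f(z_k)).$$

For $\phi=r\|\cdot\|$, this is gradient descent with a soft-thresholded gradient.

**Theorem 5.1.**

*(i) Assume $(\mathcal A)$ and $0<h\le1/(4L)$. There is $C=C(m,\Gamma)$ such that, for all $N\ge2$,*

$$\operatorname{Lip}(\mathcal T^N)\le\exp\big(CN^{1/3}(\log N)^{2/3}\big).$$

*(ii) Let $\phi=r\|\cdot\|$, $\dim\mathcal H\ge2$ and $h=1/(4L)$. There are absolute constants $c,N_0>0$ such that, for each $N\ge N_0$, some $f\in\mathcal F_{0,L}$ satisfies $\operatorname{Lip}(\mathcal T^N)\ge\exp(cN^{1/3})$.*

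In (ii), the flow over the same horizon $T=Nh$ has Lipschitz constant at most $\sqrt{1+N}$. The polynomial stability of isotropic friction is therefore lost under this discretization.

*Proof of (i).* By Lemma A.1 we work in the smooth finite-dimensional setting, with $d_0>0$. We use the notation of Section 2.1 at $z_k$. Since $\|p_{k+1}-p_k\|\le d_k/4$, every $d_k$ is positive. The linearized iteration is $w_{k+1}=(I-hA_kH_k)w_k$.

*Step 1: a discrete form of Lemma 2.1.* Put $s_k=\langle p_k-p_{k+1},v_k\rangle$. Cocoercivity of $\nabla f$ gives $\|p_{k+1}-p_k\|^2\le hLs_k$. The function $\frac12\operatorname{dist}^2(\cdot,K)$ has the 1-Lipschitz gradient $\operatorname{prox}_\phi$, so

$$\tfrac12d_{k+1}^2\le\tfrac12d_k^2-s_k+\tfrac12hLs_k.$$

Thus $0\le s_k\le d_k^2-d_{k+1}^2$.

For $a<b$, convexity gives

$$h\sum_{k=a}^{b-1}\langle p_{k+1},v_k\rangle\le f(z_a)-f(z_b)\le h\sum_{k=a}^{b-1}\langle p_a,v_k\rangle.$$

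Combining this with (2.3) and the bound on $s_k$, we obtain

$$\frac{q_a}2\sum_{k=a}^{b-1}d_k\|\nu_k-\nu_a\|^2\le3(b-a)d_a(d_a-d_b).\tag{5.1}$$

*Step 2: very large and very small speeds.* While $d_k\ge N$, we have $A_k=I+O(1/N)$. These steps contribute a bounded factor in total.

Once $d_k\le N^{-3}$, the vector $p_k$ moves by at most $N^{-2}$ during the remaining steps. By (2.1), $q_k\nu_k=\operatorname{prox}_\chi(p_k)$, and $q_k\ge m$. Hence $A_k=\bar\nu\otimes\bar\nu+O(N^{-2})$ for a fixed unit vector $\bar\nu$. Each map $I-h(\bar\nu\otimes\bar\nu)H_k$ preserves the component orthogonal to $\bar\nu$ and does not expand $\bar\nu$. Products of at most $N$ such maps therefore have norm $O(N)$. By the discrete Gronwall lemma, the last phase contributes a factor $O(N)$.

*Step 3: intermediate speeds.* The other indices form $O(\log N)$ consecutive runs. On each run, $\bar d\le d_k\le2\bar d$ for some $\bar d\ge N^{-3}$. For $a\le k$ in one run, define

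$$\|w\|_a^2=\langle A_a^{-1}w,w\rangle,\qquad x_{a,k}^2=(1+\bar d^{-1})\|\nu_k-\nu_a\|^2+\frac{d_a-d_k}{\bar d},\quad x_{a,k}\ge0.$$

By (5.1), for $a<b$ in the run,

$$\sum_{k=a}^{b-1}x_{a,k}^2\le C(b-a)\frac{d_a-d_b}{\bar d}.\tag{5.2}$$

Formula (2.2) gives

$$\|w\|\le\|w\|_a\le C(1+\bar d^{-1})^{1/2}\|w\|,\qquad\|A_k-A_a\|\le C\|\nu_k-\nu_a\|+\frac{d_a-d_k}{m+\bar d}.$$

Moreover, $\nabla^2\phi(\nu)^{1/2}=(mI+\nabla^2\chi(\nu))^{1/2}P$ is Lipschitz in $\nu$. It follows that

$$\|(A_k-A_a)\xi\|_a\le Cx_{a,k}\|\xi\|,\qquad\|w\|_k\le(1+Cx_{a,k})\|w\|_a.\tag{5.3}$$

Let $\xi=hH_kw_k$. Then $\langle\xi,w_k\rangle\ge4\|\xi\|^2$, $\|\xi\|\le\|w_k\|_a$ and $\|A_a\xi\|_a\le\|\xi\|$. Expanding the square gives

$$\begin{aligned}\|w_{k+1}\|_a^2&\le\|w_k\|_a^2-6\|\xi\|^2+Cx_{a,k}\|w_k\|_a\|\xi\|+Cx_{a,k}^2\|\xi\|^2\\&\le(1+Cx_{a,k}^2)\|w_k\|_a^2.\end{aligned}\tag{5.4}$$

Suppose the run has $n$ indices. Starting from its first index, mark indices $a_0<\dots<a_J$ at spacing $\lceil n^{1/3}\rceil$, as far as possible. Then $J\le n^{2/3}$. Between $a_i$ and $a_{i+1}$ use the norm $\|\cdot\|_{a_i}$. The growth of the logarithm of the norm has four contributions.

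- Inside the groups, (5.2) and (5.4) give $O(n^{1/3})$ in total.
- For $i\le J-2$, averaging (5.2) over the next group, as for (2.10), gives $x_{a_i,a_{i+1}}^2\le C(d_{a_i}-d_{a_{i+2}})/\bar d$. By (5.3), the changes of norm cost $O(\sqrt J)=O(n^{1/3})$.
- The $O(n^{1/3})$ steps left over each have operator norm at most $5/4$.
- Comparison with the Hilbert norm at the ends costs $O(\log N)$.

Each run thus contributes $O(n^{1/3}+\log N)$. There are $O(\log N)$ runs and their lengths sum to at most $N$. Hölder's inequality proves (i). ∎

*Proof of (ii).* By rescaling we may take $r=1$, $h=1/N$ and $L=N/4$. All the data will lie in a plane. Put

$$\rho=N^{-1/3},\qquad\omega=\delta N^{2/3},\qquad t_k=kh,$$

where $\delta$ is a small absolute constant and $N$ is large.

*Step 1: the first orbit.* For $t\in[0,1]$, let $d=2-t$, and let $\nu$ be the unit vector with polar angle $\vartheta=\rho\cos2\omega t$. A subscript $k$ denotes the value at $t_k$. Define

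$$v_k=d_k\nu_k,\quad p_k=v_k+\nu_k,\quad z_{k+1}=z_k+hv_k,\quad F_{k+1}=F_k-\frac h2\langle p_k+p_{k+1},v_k\rangle,$$

with $z_0=0$ and $F_0=0$. Since $(\vartheta_j-\vartheta_k)^2\le4\delta|t_j-t_k|$,

$$\Big\langle p_a-\frac{p_k+p_{k+1}}2,\nu_k\Big\rangle=\Big(t_k+\frac h2-t_a\Big)(1+O(\delta)).$$

Summation gives, for small $\delta$,

$$F_b-F_a+\langle p_a,z_b-z_a\rangle\ge\tfrac14(t_b-t_a)^2.$$

Also $\|p_a-p_b\|^2\le CN^{2/3}(t_b-t_a)^2$. For large $N$, the inequalities of Lemma A.2(i) therefore hold strictly whenever $a\ne b$.

*Step 2: a growing perturbation.* Set

$$W=I+P/d,\qquad u=(\cos\omega t,\sin\omega t),\qquad e=u/\langle Wu,u\rangle^{1/2}.$$

Let $w=Re$, where

$$R(0)=1,\qquad\frac{\dot R}R=-\frac{\rho\omega}{16}+\frac12\langle\dot We,e\rangle.$$

Then $\langle W\dot w,w\rangle=-\rho\omega R^2/16$. Moreover,

$$\langle\dot Pu,u\rangle=-\dot\vartheta\sin(2\omega t-2\vartheta)=2\rho\omega\sin^22\omega t+O(1).$$

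Since $d\le2$ and $\langle Wu,u\rangle\le2$, we get $\frac12\langle\dot We,e\rangle\ge\frac14\rho\omega\sin^22\omega t-O(1)$. Hence

$$\log R(1)\ge\delta N^{1/3}/16-O(1).$$

Put $\xi_k=-W_k(w_{k+1}-w_k)/h$. From $\dot w=O(\omega R)$ and $\ddot w=O(\omega^2R)$ we obtain

$$\langle\xi_k,w_k\rangle\ge\Big(\frac\delta{16}-C\delta^2\Big)N^{1/3}R_k^2,\qquad\|\xi_k\|^2\le C\delta^2N^{4/3}R_k^2.$$

For small $\delta$, this gives

$$\|\xi_k\|^2<L\langle\xi_k,w_k\rangle.\tag{5.5}$$

*Step 3: the second orbit.* For small $\epsilon>0$, set $\tilde z_k=z_k+\epsilon w_k$. For $k<N$, define

$$\tilde v_k=\frac{\tilde z_{k+1}-\tilde z_k}h,\qquad\tilde p_k=\tilde v_k+\frac{\tilde v_k}{\|\tilde v_k\|},\qquad\tilde F_k=F_k-\frac\epsilon2\langle p_k+\tilde p_k,w_k\rangle.$$

Then $\tilde p_k=p_k-\epsilon\xi_k+O(\epsilon^2)$. For the pair $z_k,\tilde z_k$, in either order, the quantity $D$ of Lemma A.2 equals $\frac12\epsilon^2\langle\xi_k,w_k\rangle+O(\epsilon^3)$. By (5.5), the required inequalities hold for small $\epsilon$. Those between different indices hold by continuity.

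Lemma A.2(i) gives $f\in\mathcal F_{0,L}$ for which both sequences are orbits of $\mathcal T$. Therefore

$$\operatorname{Lip}(\mathcal T^N)\ge\|w_N\|/\|w_0\|\ge R(1)/\sqrt2.\qquad∎$$

## 6 Conclusion, perspective

For frictions satisfying $(\mathcal A)$ and smooth off the origin, the worst-case sensitivity of (DRYGRAD) has two regimes. It is polynomial when the threshold set is a ball or the dimension is at most two. In every other case its logarithm is of order $\Lambda^{1/3}$. Acceleration by time scaling and averaging, started at rest, leaves the sensitivity of the limit unchanged.

Three questions remain open. Polyhedral frictions such as the $\ell^1$ norm do not satisfy $(\mathcal A)$ and are not covered. For the explicit algorithm, a factor $(\log N)^{2/3}$ separates the exponents in our two bounds. Finally, the discrete lower bound concerns arbitrarily small perturbations, and we have not determined the largest scale at which that amplification can occur.

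## A Auxiliary results

### A.1 Reduction to the smooth case

**Lemma A.1.** *Let $\Psi$ be $S_t$ with $t<+\infty$, or $\mathcal T^N$ with $hL\le1/4$. Fix the constants in $(\mathcal A)$ and a number $\mathcal L\ge1$. Suppose that $\|D\Psi(z)\|\le\mathcal L$ whenever the space has finite dimension at most $\dim\mathcal H$, $f$ is $C^\infty$, and $X(z)\ne0$. Then $\operatorname{Lip}(\Psi)\le\mathcal L$ on $\mathcal H$ under $(\mathcal A)$ alone.*

*Proof.* In the smooth finite-dimensional case, $\Psi$ is Lipschitz. It is $C^1$ on the invariant open set $\{X\ne0\}$ and equals the identity on the complement. Along any segment its derivative is therefore bounded by $\mathcal L$ almost everywhere. Mollification preserves $\mathcal F_{\mu,L}$ and approximates $\nabla f$ uniformly, which removes the smoothness assumption.

In infinite dimension, fix two trajectories or orbits. Choose increasing finite-dimensional subspaces $V_n$ that contain their initial points and whose union is dense in their closed linear span. The restrictions of $f$ and $\phi$ to $V_n$ satisfy $(\mathcal A)$ with the same constants. Their vector field is

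$$X_n(z)=\operatorname*{argmin}_{v\in V_n}\big\{\tfrac12\|v\|^2+\phi(v)+\langle\nabla f(z),v\rangle\big\},$$

and this formula defines an $L$-Lipschitz map on all of $\mathcal H$. At points $z$ of the two trajectories, $X(z)$ belongs to the closed span. Continuity and strong convexity of the minimized function give $X_n(z)\to X(z)$. The convergence is uniform on the compact trajectories because the maps are equi-Lipschitz. Gronwall's lemma, or induction for the algorithm, allows us to pass to the limit. ∎

### A.2 Convex interpolation

**Lemma A.2.** *Consider a nonempty family of triples $(z,p,F)\in\mathcal H\times\mathcal H\times\mathbb R$. For an ordered pair of triples, put $D=F-\bar F+\langle\bar p,z-\bar z\rangle$.*

*(i) If $D\ge\|p-\bar p\|^2/(2L)$ for all pairs, there is $f\in\mathcal F_{0,L}$ with $f(z)=F$ and $\nabla f(z)=-p$ for every triple.*

*(ii) If $D\ge\mu\|z-\bar z\|^2$ and $D\ge\|p-\bar p\|^2/L'$ for all pairs, there is such an $f$ in $\mathcal F_{\mu,2L'+3\mu}$.*

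*Proof.* The inequalities force triples with the same $z$ to coincide. Assertion (i) is then [6, Theorem 2.4].

For (ii), subtract the values and gradients of $\frac\mu2\|\cdot\|^2$ from the data. The new quantity $\tilde D$ is at least $D/2$. The squared difference of the new gradients is at most $2(L'+\mu)D\le4(L'+\mu)\tilde D$. Apply (i) with $L=2(L'+\mu)$ and add the quadratic back. ∎
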